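# The Multi-Band Robust Knapsack Problem with Many Bands: Two Crossings Are Pseudo-Polynomial, Three Are Strongly NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The known dynamic programs for the multi-band robust knapsack problem are exponential in the number of bands. We ask which shapes of the deviation values cause this growth, and we measure the shape by how often the deviation profiles of two items can cross when one is shifted vertically. If no two profiles cross more than twice, we solve the problem in pseudo-polynomial time for any number of bands. This covers all quadratic profiles, as well as bands placed at common quantile levels of lognormal, Weibull or Pareto distributions with item-dependent location, scale and shape. Under the same condition, we obtain an FPTAS for the covering knapsack problem with uncertain objective. With three crossings the problem is strongly NP-hard, even if every profile is a cubic polynomial in the band index. Moreover, under the Exponential Time Hypothesis, an exponent linear in the number of bands is then unavoidable.

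## 1. Introduction

The knapsack problem (KP) with $n$ items and capacity $B$ is solved in time $O(nB)$ by a dynamic program (DP). Pseudo-polynomial solvability carries over to the $\Gamma$-robust knapsack problem ($\Gamma$-RKP) of Bertsimas and Sim [3], in which up to $\Gamma$ weights may exceed their nominal values. Monaci et al. [12] solve it in time $O(n\Gamma B)$. They sort the items by deviation, so that the first $\Gamma$ selected items are the deviating ones.

In the multi-band model of Büsing and D'Andreagiovanni [4], each item has $K$ deviation values and each of the $K$ bands has its own budget. The model is meant to follow a distribution more closely, and a finer description needs more bands. Claßen, Koster and Schmeink [6] give two DPs for the resulting $K$-band RKP, with complexities $O(nB^{K+1})$ and $O(K!\,n^{K+1}B)$. Both enumerate vectors of $K$ dual variables. The obstacle to a direct DP, as pointed out in [6], is that different bands sort the items differently.

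The obstacle disappears if all items have proportional deviation values. The total deviation is then an ordered norm, and for knapsack problems with an ordered-norm budget Aleman Espinosa et al. [2] give a DP and an FPTAS. We are not aware of a pseudo-polynomial algorithm for unbounded $K$ that goes beyond instances with a common ordering.

In this paper, we ask how much the items may differ in shape before the number of bands becomes expensive. We call the sequence of deviation values of an item its *profile*. The *crossing number* of an instance is the largest number of times that one profile crosses a vertical translate of another. Instances with a common ordering have crossing number at most one. We show that the boundary of pseudo-polynomial solvability lies between two and three.

- For crossing number at most two, the $K$-band RKP can be solved in time $O(K^3n^3A^3(n+B^2))$, where $A\le B$ is the largest deviation value (Theorem 4.8). In time polynomial in the input length and $1/\varepsilon$, one can reach the optimal profit while exceeding the capacity by a factor of at most $1+\varepsilon$. The covering version with uncertain objective has an FPTAS (Corollary 4.9).
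- For crossing number at most three, the problem is strongly NP-hard, already for profiles that are cubic polynomials in the band index. On these instances, the Exponential Time Hypothesis (ETH) excludes a running time of $f(K)(nB)^{o(K)}$ (Theorem 5.4). Under ETH, the exponents of both DPs in [6] therefore have the optimal order of growth.

Our algorithm replaces the missing common ordering by one local ordering per band, and combines these orderings along a triangulation of a polygon whose vertices are the bands. The triangulation exists because a certain hypergraph is ABAB-free. The outerplanar structure of such hypergraphs is known from Ackerman et al. [1] and Raman and Singh [13], and optimizing over triangulations by a DP is classical [11]. The new step is to split the items along each diagonal by only two thresholds, in a way that can be verified one triangle at a time.

Section 2 states the problem and defines the crossing number. Section 3 briefly treats instances with a common ordering. Section 4 develops the DP for two crossings, and Section 5 proves hardness for three. Section 6 concludes with open questions.

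## 2. The Multi-Band RKP and Its Crossing Number

Each item $i\in N=\{1,\dots,n\}$ has a profit $p_i\ge0$, a nominal weight $\bar a_i\ge0$ and deviation values $0=\hat a_i^0\le\hat a_i^1\le\dots\le\hat a_i^K$. Band $k\in\{1,\dots,K\}$ has a budget $\Gamma_k\ge1$. All data are integers, and we assume $K\ge2$ and $B\ge1$. Running times count arithmetic operations, and $y^+$ stands for $\max\{y,0\}$.

For $S\subseteq N$, let $\mathrm{DEV}(S)$ be the largest total deviation obtained by placing each item of $S$ in at most one band, with at most $\Gamma_k$ items in band $k$. The *robust weight* of $S$ is $W(S)=\sum_{i\in S}\bar a_i+\mathrm{DEV}(S)$. With $p(S)=\sum_{i\in S}p_i$, the $K$-band RKP reads

$$\max\{p(S)\mid S\subseteq N,\ W(S)\le B\}.\tag{1}$$

Duality for the transportation problem gives the following formula [4, 6], which also holds for rational weights and deviation values:

$$W(S)=\min_{\pi\in\mathbb R^K_{\ge0}}\ \sum_{k=1}^K\Gamma_k\pi_k+\sum_{i\in S}\Big(\bar a_i+\big(\max_{1\le k\le K}\{\hat a_i^k-\pi_k\}\big)^+\Big).\tag{2}$$

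For integer data, the minimum is attained in $\{0,\dots,A\}^K$, where $A=\max\{1,\max_i\hat a_i^K\}$. An item with $\hat a_i^K>B$ belongs to no feasible set, so we may assume $A\le B$.

**Definition 2.1.** The *crossing number* of an instance is the largest $s$ for which there are items $i,j$, a real number $c$ and bands $1\le k_0<\dots<k_s\le K$ such that the numbers $\hat a_i^{k_r}-\hat a_j^{k_r}-c$, $r=0,\dots,s$, are nonzero and alternate in sign.

The definition does not restrict the profits, nominal weights or budgets. We write $d_i^k=\hat a_i^k-\hat a_i^{k-1}$ for the width of band $k$ of item $i$.

**Example 2.2 (polynomial profiles).** Let $\hat a_i^k=P_i(z_k)$ with common points $z_1<\dots<z_K$ and polynomials $P_i$ of degree at most $s$. Since $P_i-P_j-c$ changes sign at most $s$ times, the crossing number is at most $s$.

**Example 2.3 (quantile profiles).** Suppose that for all $i,j$ the sequence $d_i^k-d_j^k$, $k=2,\dots,K$, changes sign at most once. Then the crossing number is at most two, because three crossings force $\hat a_i^k-\hat a_j^k$ to rise, fall and rise again, or the reverse.

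Now let $\bar a_i+\hat a_i^k=Q_i(u_k)$, where $u_1<\dots<u_K$ are common probability levels and $Q_i$ is a smooth quantile function with $Q_i'>0$. If every ratio $Q_i'/Q_j'$ is monotone, then $Q_i'-Q_j'$ changes sign at most once, and the condition on the widths holds. This monotonicity says that any two of the distributions are comparable in the skewness order of van Zwet [14]. It holds whenever

$$Q_i(u)=\mu_i+s_i\,y(u)^{\sigma_i},\qquad s_i,\sigma_i>0,$$

for a common positive increasing function $y$. The lognormal, Weibull and Pareto families each have this form, with three free parameters per item. To obtain integer data, one may round all widths up, which creates no new sign change.

## 3. Instances with a Common Ordering

For comparison, we first record the case in which the DP of [12] extends directly. The argument is the greedy rule for Monge transportation problems [10], and we do not claim it as new.

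**Lemma 3.1.** *If $d_1^k\ge\dots\ge d_n^k$ for all $k\in\{1,\dots,K\}$, then (1) can be solved in time $O(nB\sum_k\Gamma_k)$.*

*Proof.* Let $\Gamma_{\ge k}=\Gamma_k+\dots+\Gamma_K$. An item contributes $d_i^k$ exactly if it is placed in band $k$ or higher, and at most $\Gamma_{\ge k}$ items are placed there. Hence, for each $k$, these contributions sum to at most the sum of $d_i^k$ over the first $\min\{\Gamma_{\ge k},|S|\}$ items of $S$. Filling the bands $K,K-1,\dots,1$ in item order attains all these bounds at once. The weight of a selected item thus depends only on the number of earlier selected items. It suffices to add this counter, truncated at $\Gamma_{\ge1}$, to the DP for the KP. ∎

The lemma applies to two bands with $\hat a_i^1=\lceil\hat a_i^2/2\rceil$ and integer $\hat a_i^2$, the rule used for the test instances in [6]. In general it does not apply to quadratic or quantile profiles, where one item may have the wider low bands and another the wider high bands.

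## 4. A Dynamic Programming Algorithm for Two Crossings

Throughout this section, the crossing number is at most two.

### 4.1. Triangulations and Local Orderings

We place the bands $1,\dots,K$ on a circle in this order and regard them as the vertices of a convex polygon. For $x\ne y$, let $(x,y)$ be the set of bands strictly between $x$ and $y$ when moving forward from $x$. For items $i,j$, put $h(x)=\hat a_i^x-\hat a_j^x$. By Definition 2.1, there are no four distinct bands $x,w,y,z$ in this cyclic order with

$$\min\{h(x),h(y)\}>\max\{h(w),h(z)\}.\tag{3}$$

Fix $\pi\in\mathbb R^K$ and let $g_i(x)=\hat a_i^x-\pi_x$. We say that $i$ *prefers* $x$ to $y$, written $x\succ_i y$, if $g_i(x)>g_i(y)$, or if $g_i(x)=g_i(y)$ and $x<y$. This is a strict total order, and the comparison of $x$ and $y$ uses only the entries $\pi_x,\pi_y$. As all items break ties in the same way,

$$x\succ_i y\ \text{ and }\ y\succ_j x\quad\Longrightarrow\quad h(x)>h(y).\tag{4}$$

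A *top set* consists of the $r$ most preferred bands of some item, for some $r\ge0$. In particular, $U_i(x)=\{y\mid y\succ_i x\}$ and $U_i(x)\cup\{x\}$ are top sets. The first lemma says that the top sets form an ABAB-free hypergraph.

**Lemma 4.1.** *For top sets $X,Y$, there are no bands $x,w,y,z$ in cyclic order with $x,y\in X\setminus Y$ and $w,z\in Y\setminus X$.*

*Proof.* Let $X$ belong to item $i$ and $Y$ to item $j$. Then $i$ prefers each of $x,y$ to each of $w,z$, and $j$ has the opposite preferences. By (4), this gives (3). ∎

A top set $X$ *blocks* the chord $\{x,y\}$ if $x,y\notin X$ and $X$ meets both $(x,y)$ and $(y,x)$. A chord that no top set blocks is *free*. The sides of the polygon are free. Free chords are the unsplittable pairs of [1], and the next lemma is a form of the outerplanarity results in [1, 13]. We include a short proof.

**Lemma 4.2.** *For every $\pi$, the polygon has a triangulation by free chords.*

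*Proof.* It suffices to find a free diagonal in every subpolygon whose sides are free and whose vertex set $V$ has at least four elements. Say that a top set $Y$ *splits* a diagonal $\{x,y\}$ of $V$ if $x,y\notin Y$ and $Y\cap V$ meets both arcs.

A top set $Y$ that blocks a diagonal also splits it. Otherwise, one of the two arcs contains a band of $Y$ but no band of $Y\cap V$. This band lies between two consecutive vertices of $V$, neither of which is in $Y$. Since $Y$ also meets the other arc, it blocks the side joining these two vertices, a contradiction.

A *gap* of a top set $X$ is a diagonal $\{x,y\}$ of $V$ with $x<y$, $x,y\in X$ and $X\cap V\cap(x,y)=\emptyset$. Suppose that $Y$ splits a diagonal $\{x,y\}$ with $x<y$. If $Y\cap V$ has an element below $x$, then its nearest elements below and above $x$ form a gap of $Y$. If not, it has an element above $y$, and its nearest elements below and above $y$ form a gap. In both cases one end of the pair lies in $(x,y)$, so the pair is indeed not the side $\{\min V,\max V\}$. In particular, if no top set has a gap, then every diagonal is free.

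Otherwise, choose a top set $X$ with a gap $\{x,y\}$, $x<y$, such that $\min(X\cap V)$ is as large as possible and, subject to this, $x$ is as small as possible. Assume that $Y$ splits $\{x,y\}$. Then $Y$ contains some $w\in V\cap(x,y)$, and $w\notin X$. By Lemma 4.1, every element of $Y\cap(y,x)$ lies in $X$. Hence $\min(Y\cap V)\ge\min(X\cap V)$.

If $Y\cap V$ has an element below $x$, then $Y$ has a gap whose lower end is smaller than $x$. If it has none, then $Y$ has a gap and $\min(Y\cap V)>x\ge\min(X\cap V)$. Both cases contradict our choice, so $\{x,y\}$ is free. ∎

To use such a triangulation in a DP, we have to assign every item to one side of each diagonal, using only polynomially many assignments. For each band $x$, we sort the items in lexicographically non-decreasing order of the vectors

$$\big(\hat a_i^{x+1}-\hat a_i^x,\ \hat a_i^{x+2}-\hat a_i^x,\ \dots,\ \hat a_i^{x-1}-\hat a_i^x\big).$$

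Here, band indices are taken cyclically in $\{1,\dots,K\}$, and ties are broken arbitrarily. Let $r_x(i)\in\{1,\dots,n\}$ be the position of $i$ in this *local ordering*. It does not depend on $\pi$.

**Lemma 4.3.** *Let $x,y,z$ be in cyclic order, $y\in U_i(x)\setminus U_j(x)$ and $z\in U_j(x)\setminus U_i(x)$. Then $r_x(i)>r_x(j)$.*

*Proof.* By (4), $h(y)>h(x)>h(z)$. Let $w$ be the first band after $x$ with $h(w)\ne h(x)$. If $h(w)<h(x)$, then $w\in(x,y)$, and $x,w,y,z$ satisfy (3). Thus $h(w)>h(x)$, which means that the vector of $i$ is lexicographically larger than that of $j$. ∎

Consider a triangle with vertices $x,y,z$ in cyclic order. We call a threshold $\sigma\in\{0,\dots,n\}$ *valid at $x$* if, for all items $i$,

$$y\succ_i x\succ_i z\ \Rightarrow\ r_x(i)>\sigma,\qquad z\succ_i x\succ_i y\ \Rightarrow\ r_x(i)\le\sigma.\tag{5}$$

Validity can be tested in time $O(n)$ from $\pi_x,\pi_y,\pi_z$ alone. To show that valid thresholds exist, we define

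$$\theta(x,z)=\min\{r_x(i)\mid\emptyset\ne U_i(x)\subseteq(x,z)\}-1,$$

with $\theta(x,z)=n$ if there is no such item. Clearly,

$$(x,z)\subseteq(x,z')\quad\Longrightarrow\quad\theta(x,z)\ge\theta(x,z').\tag{6}$$

**Lemma 4.4.** *If $x,y,z$ are in cyclic order and the three chords between them are free, then $\theta(x,z)$ is valid at $x$.*

*Proof.* Let $y\succ_i x\succ_i z$. The top set $U_i(x)$ contains $y$ and avoids $x$ and $z$. Since $\{x,z\}$ is free, $U_i(x)\subseteq(x,z)$, and so $r_x(i)>\theta(x,z)$.

Now let $z\succ_j x\succ_j y$. We have to show $r_x(j)<r_x(i)$ for every $i$ with $\emptyset\ne U_i(x)\subseteq(x,z)$. If $U_i(x)\subseteq(y,z)$, then $U_i(x)\cup\{x\}$ blocks $\{y,z\}$. Hence $U_i(x)$ contains some $w\in(x,y)\cup\{y\}$. The top set $U_j(x)$ contains $z$ and avoids $x$ and $y$. Since $\{x,y\}$ is free, $w\notin U_j(x)$. As $z\notin U_i(x)$, Lemma 4.3 applies to $x,w,z$ and gives the claim. ∎

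Two thresholds now describe the items assigned to the arc from $x$ to $y$:

$$I(x,y;\sigma,\tau)=\{i\mid x\succ_i y,\ r_x(i)>\sigma\}\ \cup\ \{i\mid y\succ_i x,\ r_y(i)\le\tau\}.$$

The complement of this set is $I(y,x;\tau,\sigma)$. Moreover, $I(x,y;n,0)=\emptyset$ and $I(x,y;0,n)=N$. The next lemma does not assume that any chord is free, so the algorithm will never have to test freeness.

**Lemma 4.5.** *Let $\sigma,\mu,\tau$ be valid at the vertices $x,y,z$, respectively, of a triangle in cyclic order. Then $I(x,y;\sigma,\mu)$, $I(y,z;\mu,\tau)$ and $I(z,x;\tau,\sigma)$ partition $N$. Each item lies in the set of a side that contains its most preferred vertex of the triangle.*

*Proof.* By cyclic symmetry, let $i$ prefer $x$ to both $y$ and $z$. It lies in the first set exactly if $r_x(i)>\sigma$, and in the third exactly if $r_x(i)\le\sigma$. If $x\succ_i y\succ_i z$, validity at $y$ gives $r_y(i)\le\mu$. If $x\succ_i z\succ_i y$, validity at $z$ gives $r_z(i)>\tau$. In neither case does $i$ lie in the second set. ∎

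### 4.2. The Recursion

We solve a slightly more general problem. Let $\Pi\subset\mathbb R$ be finite, and let $c_k:\Pi\to\mathbb Z_{\ge0}$ and $w_i:\mathbb R\to\mathbb Z_{\ge0}$ be functions that can be evaluated in constant time. Consider

$$\max\Big\{p(S)\ \Big|\ S\subseteq N,\ \pi\in\Pi^K,\ \sum_{k=1}^Kc_k(\pi_k)+\sum_{i\in S}w_i\big(\max_{1\le k\le K}\{\hat a_i^k-\pi_k\}\big)\le B\Big\}.\tag{7}$$

A *state* is a tuple $s=(k,l,\alpha,\beta,\sigma,\tau)$ with $1\le k<l\le K$, $\alpha,\beta\in\Pi$ and $\sigma,\tau\in\{0,\dots,n\}$. Its item set $I(s)$ is $I(k,l;\sigma,\tau)$, evaluated with $\pi_k=\alpha$ and $\pi_l=\beta$.

For $b\in\{0,\dots,B\}$, let $f(s,b)$ be the largest of the values provided by the following rules. It is $-\infty$ if no rule applies, and also for $b<0$.

- **Start.** If $l=k+1$ and $(\sigma,\tau)=(n,0)$, the value is $0$.
- **Shift.** Let the state $s'$ arise from $s$ by increasing $\sigma$ by one or by decreasing $\tau$ by one. Then $I(s')\subseteq I(s)$, and these sets differ in at most one item. One value is $f(s',b)$. If $I(s)\setminus I(s')=\{i\}$, the shift *offers* item $i$ with weight $\omega=w_i(\max\{\hat a_i^k-\alpha,\hat a_i^l-\beta\})$, and a second value is $f(s',b-\omega)+p_i$.
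- **Merge.** Let $k<m<l$, $\gamma\in\Pi$ and $\mu\in\{0,\dots,n\}$ be such that $\sigma,\mu,\tau$ are valid at $k,m,l$ for $(\pi_k,\pi_m,\pi_l)=(\alpha,\gamma,\beta)$. With $s'=(k,m,\alpha,\gamma,\sigma,\mu)$ and $s''=(m,l,\gamma,\beta,\mu,\tau)$, the value is
$$\max_{0\le b'\le b}\big\{f(s',b')+f(s'',b-b'-c_m(\gamma))\big\}.$$

The table can be filled by increasing $l-k$ and, for equal $l-k$, by increasing $\tau-\sigma$. The algorithm returns

$$\max_{\alpha,\beta\in\Pi}f\big((1,K,\alpha,\beta,0,n),\ B-c_1(\alpha)-c_K(\beta)\big).\tag{8}$$

A *derivation* of $s$ is a tree of shifts and merges that leads from start states to $s$. Every band strictly between $k$ and $l$ is the middle band of exactly one of its merges. A derivation therefore fixes a vector $(\pi_k,\dots,\pi_l)$. By induction, $f(s,b)$ is the largest profit obtainable by choosing a derivation of $s$ and some of its offers with total weight at most $b-\sum_{k<m<l}c_m(\pi_m)$.

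We first show that every derivation charges the correct weights.

**Lemma 4.6.** *Consider a derivation of $s=(k,l,\alpha,\beta,\sigma,\tau)$ and the vector that it fixes.*

*(a) An item $i\notin I(s)$ is never offered, and $\max_{k\le x\le l}g_i(x)=\max\{g_i(k),g_i(l)\}$.*

*(b) An item $i\in I(s)$ is offered exactly once, with weight $w_i(\max_{k\le x\le l}g_i(x))$.*

*Proof.* We use induction on the derivation. For a start state, $I(s)=\emptyset$ and $l=k+1$, so both claims hold. For a shift, only the new item needs attention, and (a) for $s'$ gives (b) for it.

For a merge, Lemma 4.5 shows that $I(s)$ is the disjoint union of $I(s')$ and $I(s'')$. Let $i\notin I(s)$. By (a) for $s'$ and $s''$, it is never offered, and the maximum of $g_i$ on $\{k,\dots,l\}$ is attained in $\{k,m,l\}$. Since $i\in I(l,k;\tau,\sigma)$, its most preferred vertex is $k$ or $l$. This proves (a).

Let $i\in I(s')$; the case $i\in I(s'')$ is symmetric. Item $i$ is offered exactly once, with weight $w_i(\max_{k\le x\le m}g_i(x))$. Its most preferred vertex is $k$ or $m$. Together with (a) for $s''$, this gives
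$$\max_{m\le x\le l}g_i(x)=\max\{g_i(m),g_i(l)\}\le\max\{g_i(k),g_i(m)\},$$
and (b) follows. ∎

Next, we show that no dual vector is missed.

**Lemma 4.7.** *Every $\pi\in\Pi^K$ is fixed by some derivation of $(1,K,\pi_1,\pi_K,0,n)$.*

*Proof.* Take a triangulation by chords that are free for $\pi$ (Lemma 4.2). We prove the following for each of its sides and diagonals $\{k,l\}$ with $k<l$: if $\sigma\le\theta(k,l)$ and $\tau\ge\theta(l,k)$, then $(k,l,\pi_k,\pi_l,\sigma,\tau)$ has a derivation that fixes $(\pi_k,\dots,\pi_l)$. The side $\{1,K\}$ then gives the lemma.

We use induction on $l-k$. For $l=k+1$, all pairs $(\sigma,\tau)$ are reached from $(n,0)$ by shifts. Otherwise, the triangulation contains a triangle with vertices $k<m<l$. By Lemma 4.4, the thresholds

$$\sigma_0=\theta(k,l),\qquad\mu=\theta(m,k),\qquad\tau_0=\theta(l,m)$$

are valid at $k,m,l$. By (6), we have $\sigma_0\le\theta(k,m)$ and $\mu\le\theta(m,l)$. The induction hypothesis thus applies to $(k,m,\pi_k,\pi_m,\sigma_0,\mu)$ and to $(m,l,\pi_m,\pi_l,\mu,\tau_0)$. A merge yields $(k,l,\pi_k,\pi_l,\sigma_0,\tau_0)$. Finally, $\sigma\le\sigma_0$, and (6) gives $\tau\ge\theta(l,k)\ge\tau_0$. Hence shifts lead to the required state. ∎

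**Theorem 4.8.** *If the crossing number is at most two, then (7) can be solved in time $O(K^3n^3|\Pi|^3(n+B^2))$. In particular, the $K$-band RKP with crossing number at most two can be solved in time $O(K^3n^3A^3(n+B^2))$, where $K$ is part of the input.*

*Proof.* Each state in (8) has item set $N$. By Lemma 4.6, each of its derivations describes exactly the KP obtained from (7) by fixing one vector $\pi$. By Lemma 4.7, every $\pi\in\Pi^K$ occurs. Hence (8) is the optimal value of (7), and an optimal solution is found by backtracking.

There are $O(K^3|\Pi|^3n^3)$ candidate merges. Each takes time $O(n)$ for the validity test and $O(B^2)$ for all values of $b$. This dominates the shifts and the sorting. For the second claim, use (2) with $\Pi=\{0,\dots,A\}$, $c_k(\alpha)=\Gamma_k\alpha$ and $w_i(y)=\bar a_i+y^+$. ∎

A few irregular bands do little harm. If deleting $r$ given bands leaves crossing number at most two, we enumerate their dual variables and absorb them into the functions $w_i$ and the capacity. The running time grows by a factor of $(A+1)^r$.

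### 4.3. Large Numbers and Uncertain Objective Coefficients

Rounding the deviation values may increase the crossing number. The general form (7) lets us round the dual variables and the resulting item weights instead. This also handles the covering problem

$$\min\{W(S)\mid S\subseteq N,\ p(S)\ge p^*\},\tag{9}$$

in which the uncertain coefficients appear in the objective.

**Corollary 4.9.** *Let the crossing number be at most two, and let $\varepsilon\in(0,1]$ be rational. In time polynomial in the binary input length and $1/\varepsilon$, one can compute*

*(a) a set $S$ with $W(S)\le(1+\varepsilon)B$ whose profit is at least the optimal value of (1);*

*(b) a $(1+\varepsilon)$-approximate solution of (9), if (9) is feasible.*

*Proof.* (a) We may assume $\Gamma_k\le n$ for all $k$. Let $\Gamma=\sum_k\Gamma_k$ and $\delta=\varepsilon B/(n+\Gamma)$. We solve (7) with

$$\Pi=\{0,\delta,\dots,\lceil B/\delta\rceil\delta\},\qquad c_k(\alpha)=\Gamma_k\alpha/\delta,\qquad w_i(y)=\lceil(\bar a_i+y^+)/\delta\rceil$$

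and capacity $B'=\lfloor B/\delta\rfloor+n+\Gamma$. Both $|\Pi|$ and $B'$ are $O(nK/\varepsilon)$.

Take an optimal set for (1) and a minimizer $\pi$ in (2). Its entries are at most $B$, so we can round them up to elements of $\Pi$. This adds at most $\Gamma\delta$ to the first sum in (2) and does not increase the second. Rounding up the item weights adds at most $n\delta$. The set is therefore feasible for the capacity $B'$. Conversely, by (2), every set that is feasible in the new problem has $W(S)\le\delta B'\le(1+\varepsilon)B$.

(b) Call an integer $B\in\{0,\dots,W(N)\}$ successful if (a) returns a set of profit at least $p^*$. For $B=0$, return the items with $\bar a_i+\hat a_i^K=0$. Every $B$ that is at least the optimal value of (9) is successful. Bisection finds a successful $B$ such that $B=0$ or $B-1$ is unsuccessful. This $B$ is at most the optimal value, so the corresponding set is a $(1+\varepsilon)$-approximation. ∎

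## 5. Hardness for Three Crossings

We now show that cubic profiles can encode the clique problem. We first express a clique by conditions on pairwise differences. We then realize these conditions by items with rational data, and finally round the data to integers.

### 5.1. Cliques and Differences

Let $H$ be a graph on $\{1,\dots,\nu\}$ and let $2\le\kappa\le\nu$ be the desired clique size. Following the idea of the Sidon sets of Erdős and Turán [7], we give vertex $v$ the label $\lambda(v)=v+2\nu v^2$. A nonzero difference $\lambda(v)-\lambda(u)$ determines $u$ and $v$: its residue modulo $2\nu$ gives $v-u$, after which we know $v^2-u^2$ and hence $v+u$. Put

$$K=\kappa+1,\qquad T=\kappa\lambda(\nu),\qquad\Delta=\Big\{t\in\mathbb Z^K_{\ge0}\ \Big|\ \sum_{k=1}^Kt_k=T\Big\}.$$

We always set $t_0=0$. For $0\le k<l\le K$, we define $\varphi_{kl}:\mathbb Z\to\{0,1\}$ by letting $\varphi_{kl}(d)=0$ exactly in the following cases:

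- $|d|>T$ or $l=K$;
- $k=0$ and $d$ is a label;
- $k\ge1$ and $d=\lambda(v)-\lambda(u)$ for adjacent vertices $u,v$.

Let $\Phi(t)=\sum_{0\le k<l\le K}\varphi_{kl}(t_l-t_k)$.

**Lemma 5.1.** *The graph $H$ has a clique of size $\kappa$ if and only if $\Phi(t)=0$ for some $t\in\Delta$.*

*Proof.* Given a clique, use its labels as $t_1,\dots,t_\kappa$ and let $t_K\ge0$ complete the sum to $T$. Conversely, let $t\in\Delta$ and $\Phi(t)=0$. Then $t_1,\dots,t_\kappa$ are labels. Each of their pairwise differences is the nonzero difference of the labels of an edge, so the corresponding vertices are pairwise adjacent. ∎

### 5.2. The Construction

Set $M=(T+1)(K+1)$ and $L=MK^4+T+2$. For $0\le k<l\le K$ and an integer $a$ with $|a|\le T+1$, an item of *type* $(k,l,a)$ has the deviation values $P(1),\dots,P(K)$, where

$$P(z)=Lz+M\big(z^4-(z-k)^2(z-l)^2+k^2l^2\big)+\frac{az}{l-k}.$$

The quartic terms cancel, so $P$ is cubic, and $P(0)=0$. Since $0\le(z-k)^2(z-l)^2\le K^4$ on $[0,K]$, the choice of $L$ gives $P(z+1)-P(z)\ge1$ for $z=0,\dots,K-1$.

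The product of squares is the one that proves the neighborliness of cyclic polytopes [8]. Here it makes an item react to any two prescribed bands and to no others. To state this, we substitute

$$\pi_z=\pi_z^0+t_z,\qquad\pi_z^0=Lz+Mz^4\qquad(z=0,\dots,K).$$

Then $\pi_0=0$, and the deviation term of the item in (2) equals $\max_{0\le z\le K}\{P(z)-\pi_z\}$. We call $o=Mk^2l^2+ak/(l-k)$ the *offset* of the item. It is nonnegative and vanishes for $k=0$.

**Lemma 5.2.** *For an item of type $(k,l,a)$ and every $t\in\mathbb R^K$,*

$$\max_{0\le z\le K}\{P(z)-\pi_z\}\ \ge\ o-t_k+(a+t_k-t_l)^+,$$

*where $z$ ranges over the integers. Equality holds if $t\in[0,T]^K$.*

*Proof.* We have

$$P(z)-\pi_z=o-M(z-k)^2(z-l)^2+a\,\frac{z-k}{l-k}-t_z.$$

The values at $z=k$ and $z=l$ are $o-t_k$ and $o+a-t_l$, which gives the inequality. If $t\in[0,T]^K$, every other value is at most $o-M+(T+1)K=o-T-1<o-t_k$. ∎

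The instance has three groups of items.

**Pair items.** For each $0\le k<l\le K$ and each integer $a$ with $|a|\le T+1$, we take

$$m_{kl}(a)=2+\varphi_{kl}(a-1)-2\varphi_{kl}(a)+\varphi_{kl}(a+1)\in\{0,\dots,4\}$$

items of type $(k,l,a)$ with nominal weight zero. The second difference of $a\mapsto(a-d)^+$ is one at $a=d$ and zero elsewhere. Summation by parts therefore gives

$$\sum_{|a|\le T+1}m_{kl}(a)(a-d)^+=(T+1-d)(T+2-d)+\varphi_{kl}(d)\qquad(d\in\mathbb Z,\ |d|\le T).\tag{10}$$

Let $E(t)\ge0$ be the sum of $(a+t_k-t_l)^+$ over all pair items. For $t\in\Delta$,

$$\sum_{0\le k<l\le K}(t_l-t_k)^2=(K+1)\sum_{k=1}^Kt_k^2-T^2,\qquad\sum_{0\le k<l\le K}(t_l-t_k)=\sum_{k=1}^K(2k-K)t_k.$$

Summing (10) over all pairs thus yields $E(t)=\sum_{k=1}^Kq_k(t_k)+C_0+\Phi(t)$ on $\Delta$, where

$$q_k(y)=(K+1)y^2-(2T+3)(2k-K)y,\qquad C_0=\tbinom{K+1}{2}(T+1)(T+2)-T^2>0.$$

We will cancel the separable terms $q_k$ by nominal weights. Let $R=(K+1)(4T+2)$, and for $1\le k\le K$ and $1\le a\le T$ put

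$$\eta_{ka}=R-q_k(a)+q_k(a-1)\in[0,2R].$$

With $C=RT+C_0$, we obtain

$$E(t)+\sum_{k=1}^K\sum_{a=1}^{t_k}\eta_{ka}=C+\Phi(t)\qquad(t\in\Delta).\tag{11}$$

Let $G=C+1$, so that $G\ge R$.

**Anchor items.** For each $1\le k\le K$, we take $2G$ items of type $(0,k,0)$ with nominal weight zero.

**Step items.** For each $1\le k\le K$ and $1\le a\le T$, we take $2G$ items of type $(0,k,a)$ with nominal weight $\eta_{ka}/(2G)\in[0,1]$.

Step items have profit $1$. Pair and anchor items have profit $2GKT+1$, which exceeds the total profit of the step items. Let $p^*$ be the total profit of the pair and anchor items plus $2GT$. Then $p(S)\ge p^*$ exactly if $S$ contains all pair items, all anchor items and at least $2GT$ step items.

For $1\le k\le K$, the budget $\Gamma_k$ is $G$ plus the number of pair items whose type has first entry $k$. Let $B_0$ be $\sum_k\Gamma_k\pi_k^0$ plus the sum of the offsets of the pair items. The capacity is $B=B_0+GT+C$.

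**Lemma 5.3.** *If $H$ has a clique of size $\kappa$, then some set $S$ with $p(S)\ge p^*$ has $W(S)\le B$. Otherwise, every set $S$ with $p(S)\ge p^*$ has $W(S)\ge B+1$.*

*Proof.* Let $p(S)\ge p^*$, and apply Lemma 5.2 to each item in (2). The terms $-t_k$ of the pair items reduce $\Gamma_kt_k$ to $Gt_k$. The anchor items turn this into $Gt_k+2G(-t_k)^+=G|t_k|$. Hence the expression minimized in (2) is at least $B_0+F_S(t)$, with equality on $[0,T]^K$, where

$$F_S(t)=G\sum_{k=1}^K|t_k|+E(t)+\sum_{\substack{\text{step items in }S\\\text{of type }(0,k,a)}}\Big(\frac{\eta_{ka}}{2G}+(a-t_k)^+\Big).$$

We call a step item of type $(0,k,a)$ *covered* by $t$ if $a\le t_k$.

Suppose that $H$ has a clique of size $\kappa$, and take $t\in\Delta$ with $\Phi(t)=0$. Let $S$ consist of the pair items, the anchor items and the $2GT$ covered step items. By (11), $F_S(t)=GT+C$, and hence $W(S)\le B$.

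Now suppose that there is no such clique. We show $F_S(t)\ge GT+G$ for every $S$ with $p(S)\ge p^*$ and every $t\in\mathbb R^K$. As $G=C+1$, this proves the lemma.

It suffices to consider integer vectors $t$. Indeed, $F_S$ is a constant plus a sum of terms $(a+t_k-t_l)^+$ with $a\in\mathbb Z$ and $k,l\in\{0,\dots,K\}$. Replace each $t_k$ by $\lfloor t_k+\xi\rfloor$, with one $\xi$ uniformly distributed in $[0,1)$. Each difference $t_k-t_l$ is then rounded to a neighboring integer, and its mean is unchanged. Since each term is affine between consecutive integers, $F_S(t)$ is an average of values at integer points.

For integer $t$, let $u=\sum_k|t_k|$ and $u'=\sum_k\min\{t_k^+,T\}\le u$. Exactly $2Gu'$ step items are covered, and every uncovered step item in $S$ contributes at least $1$. Thus

$$F_S(t)\ge Gu+2G(T-u')^+.$$

This is at least $GT+G$ if $u>T$ or $u'<T$. In the remaining case $u=u'=T$, so $t\in\Delta$ and exactly $2GT$ step items are covered. Then $S$ contains at least as many uncovered step items as it omits covered ones. An uncovered item contributes at least $1$, while a covered item would contribute at most $1$. By (11) and Lemma 5.1,

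$$F_S(t)\ge GT+C+\Phi(t)\ge GT+G.\qquad∎$$

**Theorem 5.4.** *Consider the $K$-band RKP with $K$ part of the input, restricted to strictly increasing profiles of the form*

$$\hat a_i^k=\alpha_ik+\beta_ik^2+\gamma_ik^3,\qquad\alpha_i,\beta_i,\gamma_i\in\mathbb Z.$$

*These instances have crossing number at most three. The restricted problem is strongly NP-hard, and it is W[1]-hard with parameter $K$ even for unary input. Unless ETH fails, it cannot be solved in time $f(K)(nB)^{o(K)}$ for any computable function $f$.*

*Proof.* The bound on the crossing number is Example 2.2. It remains to make the constructed instance integral. Let $n$ be its number of items and $D=n(K+1)+1$. Multiply all nominal weights and all polynomials by $D$. Then round down the nominal weights and the linear coefficients; the other coefficients are already integers. Consecutive values of a profile, starting from $P(0)=0$, now increase by at least $D-1>0$.

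The rounding lowers the weight of an item in any band by at most $K+1$. The new robust weight $W'$ therefore satisfies

$$DW(S)-D<W'(S)\le DW(S)\qquad\text{for all }S.$$

By Lemma 5.3, $H$ has a clique of size $\kappa$ if and only if some $S$ has $p(S)\ge p^*$ and $W'(S)\le\lfloor DB\rfloor$.

We have $K=\kappa+1\le\nu+1$ and $T=O(\nu^4)$. The number of items, all numerical values and the construction time are thus bounded by a polynomial in $\nu$ whose degree does not depend on $\kappa$. The clique problem is NP-hard and W[1]-hard with parameter $\kappa$, and under ETH it has no algorithm with running time $f(\kappa)\nu^{o(\kappa)}$ [5, 9]. All three claims follow. ∎

As the capacity $\lfloor DB\rfloor$ is polynomially bounded, either part of Corollary 4.9 with $\varepsilon=1/(2\lfloor DB\rfloor)$ would decide these instances in polynomial time. Unless P = NP, neither part extends to cubic profiles.

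## 6. Conclusions

We studied how the shape of the deviation profiles affects the multi-band RKP when the number of bands is unrestricted. A common ordering of the items is sufficient for a pseudo-polynomial algorithm, but it is not necessary. As long as shifted profiles cross at most twice, one ordering per band and a DP over triangulations are enough. With three crossings, items can couple arbitrary pairs of bands, and the problem is strongly NP-hard. For polynomial profiles, the boundary lies between degree two and degree three.

The polynomial in Theorem 4.8 has a high degree, and we have not evaluated the algorithm computationally. Two questions about instances with crossing number two remain open: whether a running time polynomial in $n$ and $K$ and linear in $B$ is possible, and whether (1) has an FPTAS that respects the capacity exactly.
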